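# Fast exclusion and error exponents for multiple quantum channel discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error exponent for discriminating several quantum states is that of the hardest pair. For channels this can fail, even with adaptive protocols, because different pairs call for different probes. We ask when wrong hypotheses can be discarded at no cost in the exponent. For any finite set of finite-dimensional channels, we give a necessary and sufficient algebraic condition for excluding one of them with superexponentially small error, and we also characterize zero-error exclusion. It follows that the adaptive exponent is that of the hardest pair whenever, for each pair, the shared Kraus operators annihilate a common input vector. For channel position finding with subexponentially many cells, the exponent is always at least one third of its two-cell value, and it equals that value under the same condition. For distinct amplitude damping channels with damping probabilities in $(0,1)$, we compute this exponent exactly and prove that no non-adaptive protocol attains it.

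---

Given many copies of a quantum state, deciding among several hypotheses is no harder, on the exponential scale, than deciding between the two closest ones. The optimal error exponent is the smallest pairwise Chernoff distance [1,2]. Zhuang and Pirandola [3] studied the discrimination of several channels, where the probes may be entangled and adaptive. They bounded the error probability of any ensemble and showed that jointly teleportation-covariant channels can be replaced by their Choi matrices. Such ensembles inherit the hardest-pair law from states.

Other ensembles face an obstacle. Each pair of channels has its own best protocol, and rounds must be spent on learning which pair matters. This difficulty already arises for classical channels [4]. An example below shows that, with $m$ hypotheses, it can divide the exponent by $m-1$.

In this paper, we determine exactly when a wrong channel can be excluded with an error that falls faster than any exponential. A vanishing fraction of the rounds then suffices to shorten the list of candidates. For two channels, exclusion is the same as discrimination. In that case Duan, Feng and Ying characterized zero error [5], and the possible rates of decay were recently classified [6]. For more channels, there are upper bounds on the exclusion exponent [7] and conditions for perfect exclusion [8]. Our criterion covers any number of channels and gives a hardest-pair law for a large class of ensembles with no symmetry.

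As an application, we study how the exponent of channel position finding (CPF) depends on the number of cells. For qubit amplitude damping channels (QADCs), Ref. [3] found a gap between its lower bound and a non-adaptive scheme, and asked whether adaptivity is responsible. Later work tightened the bounds [9–11]. We find the exact exponent and show that adaptivity is needed to reach it.

*Preliminaries.—* Let $\{\mathcal E_n\}_{n=0}^{m-1}$ be finite-dimensional channels with input dimension $d$ and fixed positive priors. An adaptive protocol alternates $u$ uses of the unknown channel with arbitrary operations involving a noiseless memory [3]. A non-adaptive protocol prepares one joint state of all the inputs and an idler, and makes one joint measurement. With $P_u$ the minimum adaptive error probability, the exponent is
$$\xi:=\liminf_{u\to\infty}\,-\frac1u\ln P_u. \tag{1}$$
We write $\xi_G$ when the hypotheses are restricted to a set $G$ of labels.

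An *exclusion protocol* for $G$ names an element of $G$, and it errs if it names the true one. Let $X_u(G)$ be the smallest worst-case error of such a protocol with $u$ adaptive rounds.

Let $\mathcal K_n$ be the linear span of the Kraus operators of $\mathcal E_n$, and put $\mathcal K_S:=\bigcap_{n\in S}\mathcal K_n$. A space of operators is *faithful* if no nonzero vector is annihilated by all its elements. We call a set $G$ with $|G|\ge2$ *locked* if $\mathcal K_G$ is faithful, or if
$$\mathbb 1\in\operatorname{span}\{K^\dagger L:\ K\in\mathcal K_S,\ L\in\mathcal K_{G\setminus S}\} \tag{2}$$
for some nonempty $S\subsetneq G$. Both conditions can be checked by linear algebra. Our main tool is the next lemma. All proofs are in the Supplementary Material.

**Lemma 1.** *Suppose that Eq. (2) fails for every nonempty $S\subsetneq G$. Let $\{U_n\}_{n\in G}$ be subspaces of a finite-dimensional space with $\bigcap_nU_n=0$. Then, for some finite $N$, zero-error exclusion is possible from $N$ channel uses and any state that is supported in $U_n^{\otimes N}$ under hypothesis $n$.*

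*Fast exclusion.—* The states that Lemma 1 requires can be obtained with a weakly entangled probe, concentrated on a vector that $\mathcal K_G$ annihilates. The part of the output common to all hypotheses then has arbitrarily small probability, and a measurement removes it. This leads to our main result.

**Theorem 1.** *Let $G$ label any finite set of at least two finite-dimensional channels.*

1. *If $G$ is locked, then $X_u(G)\ge c^u/|G|^2$ for some $c>0$ and all $u$.*
2. *If $G$ is not locked, then $-u^{-1}\ln X_u(G)\to\infty$.*
3. *Zero-error exclusion in finitely many rounds is possible if and only if $G$ is not locked and some single-use input, possibly with an idler, gives outputs whose supports have no common nonzero vector.*

We can therefore discard hypotheses at no cost in the exponent until one remains or the remaining ones are locked.

**Corollary 1.** *For any fixed finite ensemble, $\xi$ is the minimum of $\xi_G$ over the locked sets $G$, and it is infinite if there are none. If no triple is locked, then*
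$$\xi=\min_{a\ne b}\xi_{\{a,b\}}. \tag{3}$$
*This holds in particular if no intersection $\mathcal K_a\cap\mathcal K_b$ with $a\neq b$ is faithful.*

The last condition is met by almost every ensemble of channels on a $d$-dimensional system with Kraus rank at most $d^2/2$.

A search problem shows the roles of coherence and adaptivity. Let $m\ge3$ and $0<p<1$. The channel $\mathcal E_n$ measures an address $x\in\{0,\dots,m-1\}$. It returns $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$ if $x=n$, and $|0\rangle$ otherwise. Every pair has exponent at least $L:=-\ln(1-p)$, and Corollary 1 gives $\xi\ge L$. Non-adaptive protocols reach at most $2L/m$. If the output qubit is dephased, every pair still has exponent at least $L$, but the ensemble becomes locked and $\xi\le L/(m-1)$.

*Channel position finding.—* In CPF, one of $m$ cells contains a target channel $\Phi^{(T)}$ and the others contain a background channel $\Phi^{(B)}$. All positions are equally likely, and each round probes all the cells [3]. We let $m$ depend on $u$ and write $P_u^{(m)}$ and $\xi^{(m)}$ for the adaptive error and its exponent. Let $\mathcal C$ be the intersection of the Kraus spans of $\Phi^{(T)}$ and $\Phi^{(B)}$.

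**Theorem 2.** *Let $m\ge2$ satisfy $\ln m=o(u)$. For all finite-dimensional target and background channels,*
$$\tfrac13\,\xi^{(2)}\le\xi^{(m)}\le\xi^{(2)}. \tag{4}$$
*If $\mathcal C$ is not faithful, then $\xi^{(m)}=\xi^{(2)}$.*

For fixed $m\ge3$, exclusion in CPF has only two regimes. If $\mathcal C$ is not faithful, all but two cells can be discarded with superexponentially small error. If $\mathcal C$ is faithful, so is $\mathcal C^{\otimes m}$, and by Theorem 1 not even one cell can be discarded that quickly.

*Discrimination of amplitude damping channels.—* A QADC has Kraus operators $K_0=|0\rangle\langle0|+\sqrt{1-q}\,|1\rangle\langle1|$ and $K_1=\sqrt q\,|0\rangle\langle1|$. Let the target and background have damping probabilities $0<q_-<q_+<1$, in either order. Then $\mathcal C$ is spanned by $|0\rangle\langle1|$, which annihilates $|0\rangle$. Define
$$w:=1-\sqrt{(1-q_-)(1-q_+)},\qquad \kappa:=\frac{w}{\sqrt{q_-q_+}}>1,$$
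$$\mu:=1-w+\sqrt{q_-q_+},\qquad \xi_0:=\ln(1-q_-+\kappa^2q_-).$$
With $D$ the binary relative entropy, put $h_\pm(r):=D(r\|q_\pm)$ for $r>q_\pm$, and $h_\pm(r):=0$ otherwise.

**Theorem 3.** *For these QADCs and $m\ge2$ with $\ln m=o(u)$, the limit of $-u^{-1}\ln P_u^{(m)}$ exists and equals*
$$\xi_{\rm AD}=\xi_0+\max_{0\le r\le1}\big\{2r\ln\kappa-h_+(r):\ h_-(r)+h_+(r)\le\xi_0+2r\ln\kappa\big\}. \tag{5}$$
*The exponent of any sequence of non-adaptive protocols is at most*
$$\min\{\xi_0+2w\ln\kappa,\ -4\ln\mu\}<\xi_{\rm AD}. \tag{6}$$
*The ratio of the two sides of Eq. (6) tends to zero as $q_-\to0$ with $q_+$ fixed.*

The second entry of the minimum is the fidelity bound known for loss channels [12]. The optimal protocol first narrows the search to two cells. It then monitors their losses and steers the remaining overlap between the hypotheses onto histories with many losses. On all other histories the hypotheses become exactly orthogonal.

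For example, take $q_T=0.01$ and $q_B=0.05$, which have the spacing used in Ref. [3]. For any fixed $m$, the exponents are as follows.

| Protocol | Exponent |
|---|---|
| Maximally entangled probes | $0.0080$ |
| One excitation in each cell | $0.0158$ |
| Any non-adaptive protocol | $\le0.0264$ |
| Optimal adaptive protocol | $0.0365$ |

The first two rows are $-2\ln\operatorname{Tr}(\sqrt{\rho_T}\sqrt{\rho_B})$ for the single-cell outputs [1,2]. This answers the question of Ref. [3] in the limit of many rounds.

*Conclusions.—* We have characterized the finite sets of finite-dimensional channels from which one can be excluded with superexponentially small or zero error. When no triple is locked, the adaptive exponent is that of the hardest pair. This gives the exact exponent of CPF with amplitude damping.

The condition is sufficient for Eq. (3) but not necessary, since full-rank depolarizing channels are locked and still obey it. We do not know whether the factor $1/3$ in Eq. (4) can be removed when $\mathcal C$ is faithful. We have also not optimized the number $N$ in Lemma 1.

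---

# Supplementary Material

Sections I and II prove Lemma 1 and Theorem 1. Section III proves Corollary 1 and the claims about the examples. Sections IV and V prove Theorems 2 and 3.

## I. Proof of Lemma 1 of the main paper

We use one elementary fact twice. If two subspaces $W,W'$ intersect trivially, the product of their projectors has norm $\gamma<1$. Let $F$ be the identity on $W^{\otimes k}$, and zero on $W'^{\otimes k}$ and on the orthogonal complement of their sum. For $v\in W^{\otimes k}$ and $v'\in W'^{\otimes k}$ we have $\|v+v'\|^2\ge(1-\gamma^{2k})\|v\|^2$. Hence
$$\|F\|^2\le(1-\gamma^{2k})^{-1}. \tag{S1}$$
We call $F$ the projection onto $W^{\otimes k}$ along $W'^{\otimes k}$.

Consider protocols that use the channel finitely often and consume finitely many registers supported in $U_n$ under hypothesis $n$. Call a tuple of subspaces $V=(V_n)_{n\in G}$ *available* if some such protocol always ends in one of two ways. Either it names a hypothesis that is certainly false, or it delivers a register supported in $V_n$ under hypothesis $n$.

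The tuple $U$ is available, and so is the componentwise tensor product of two available tuples. Put
$$V_S:=\bigcap_{n\in S}V_n,\qquad \mathcal S(V):=\{S\ne\emptyset:\ V_S\ne0\}.$$
Since $(V\otimes V')_S=V_S\otimes V'_S$, we have $\mathcal S(V\otimes V')=\mathcal S(V)\cap\mathcal S(V')$. Choose an available $V$ for which $\mathcal S(V)$ has the fewest elements. Then
$$\mathcal S(V)\subseteq\mathcal S(V')\quad\text{for every available }V'. \tag{S2}$$
In particular, $G\notin\mathcal S(V)$.

If $\mathcal S(V)$ is empty, every $V_n$ is zero. The protocol then always names a false hypothesis, as required. Otherwise take a maximal $S\in\mathcal S(V)$ and write $\bar S=G\setminus S\neq\emptyset$. We will construct an available $V''$ with $V''_S=0$, contradicting Eq. (S2).

### A. Making $V_S$ and $V_{\bar S}$ orthogonal

This step adapts the final query in the protocol of Ref. [5]. We choose that query so that it creates no new intersections.

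Since Eq. (2) fails, there is a linear functional $f$ with $f(\mathbb 1)=1$ and $f(K^\dagger L)=0$ for all $K\in\mathcal K_S$ and $L\in\mathcal K_{\bar S}$. The matrix $\Lambda_{ij}:=f(|i\rangle\langle j|)-\delta_{ij}/d$ is traceless.

The subspaces $V_S$ and $V_{\bar S}$ intersect trivially. Let $F$ project onto $V_S^{\otimes k}$ along $V_{\bar S}^{\otimes k}$, let $F'$ do the reverse, and put $H:=F^\dagger F'$. By Eq. (S1), $\|H\|\le\gamma^k/(1-\gamma^{2k})$. For large $k$, the operator
$$\Gamma:=\mathbb 1/d+\Lambda\otimes H+\Lambda^\dagger\otimes H^\dagger$$
is therefore positive definite. Define a map on $k$ registers by
$$Jv:=\sum_i|i\rangle\otimes\Gamma^{1/2}(|i\rangle\otimes v).$$
It is an isometry because $\operatorname{Tr}\Lambda=0$.

Apply $J$ and send the first factor through the channel. The output is supported in $V'_n:=Z(\mathcal K_n\otimes V_n^{\otimes k})$, where $Z$ is the linear map
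$$Z(K\otimes v):=\sum_iK|i\rangle\otimes\Gamma^{1/2}(|i\rangle\otimes v).$$
Since $\Gamma$ is invertible, $Z$ is injective. Thus $V'_T=Z(\mathcal K_T\otimes V_T^{\otimes k})$ for every nonempty $T\subseteq G$. Together with Eq. (S2), this gives $\mathcal S(V')=\mathcal S(V)$.

For $v\in V_S^{\otimes k}$ and $v'\in V_{\bar S}^{\otimes k}$, we have $\langle v|H|v'\rangle=\langle v|v'\rangle$ and $\langle v|H^\dagger|v'\rangle=0$. For $K\in\mathcal K_S$ and $L\in\mathcal K_{\bar S}$, it follows that
$$\langle Z(K\otimes v)|Z(L\otimes v')\rangle=\sum_{ij}(K^\dagger L)_{ij}\langle i,v|\Gamma|j,v'\rangle=\langle v|v'\rangle f(K^\dagger L)=0.$$
Replacing $V$ by $V'$, we may assume that $V_S\perp V_{\bar S}$.

### B. Removing $V_S$

Put $W:=V_S$ and $j:=|\bar S|$, and let $E$ be the inclusion map of $W$. We have
$$W\subseteq V_{\bar S}^\perp=\sum_{c\in\bar S}V_c^\perp.$$
So there are linear maps $E_c:W\to V_c^\perp$ with $j^{-1}\sum_{c\in\bar S}E_c=E$.

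By maximality of $S$, we have $W\cap V_c=0$ for each $c\in\bar S$. Let $F_c$ project onto $W^{\otimes k}$ along $V_c^{\otimes k}$, and put $R_c:=F_c^\dagger E^{\otimes k}$. The range of $R_c$ is orthogonal to $V_c^{\otimes k}$, and $(E^{\otimes k})^\dagger R_c=\mathbb 1$. Hence Eq. (S1) gives
$$\|R_c-E^{\otimes k}\|^2=\|R_c\|^2-1\to0\qquad(k\to\infty).$$

Set $R:=\bigotimes_{c\in\bar S}R_c$ and $M:=jk+1$. On $W^{\otimes M}$ define
$$Y_c:=(E^{\otimes jk}-R)\otimes(E_c-E).$$
These maps satisfy $\sum_cY_c=0$ and $(E^{\otimes M})^\dagger Y_c=0$. We take $k$ large enough that $\|Y_c\|<1$. The map
$$A_c:=E^{\otimes M}+Y_c=R\otimes E+(E^{\otimes jk}-R)\otimes E_c$$
has range orthogonal to $V_c^{\otimes M}$, because each of the last two terms does.

The positive operators $\Pi_c:=A_cA_c^\dagger/j$ sum to
$$\sum_c\Pi_c=E^{\otimes M}(E^{\otimes M})^\dagger+\frac1j\sum_cY_cY_c^\dagger.$$
The first term is the projector onto $W^{\otimes M}$. The second is supported on its orthogonal complement and has norm below one. So $\Pi_*:=\mathbb 1-\sum_c\Pi_c$ is positive, with kernel exactly $W^{\otimes M}$.

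Measure $M$ registers with Kraus operators $\sqrt{\Pi_c}$ and $\sqrt{\Pi_*}$. Outcome $c$ cannot occur under hypothesis $c$, so it excludes $c$. Outcome $*$ delivers a register supported in $V''_n:=\sqrt{\Pi_*}\,V_n^{\otimes M}$. For every $n\in S$, the space $V_n^{\otimes M}$ contains the kernel of $\sqrt{\Pi_*}$. Therefore
$$V''_S=\sqrt{\Pi_*}\,W^{\otimes M}=0,$$
which is the required contradiction. ∎

## II. Proof of Theorem 1 of the main paper

### A. Lower bounds

By enlarging the memory, we may assume that a protocol starts in a pure state, applies isometries between rounds, and ends with a measurement $\{\Pi_n\}_{n\in G}$. Let $\rho_n$ be its final states and $X$ its worst-case error. For a sequence $\mathbf K$ of $u$ operators, let $\psi(\mathbf K)$ be the final vector obtained by inserting them in place of the channel.

If $K\in\mathcal K_n$, then $\lambda\mathcal E_n-K(\cdot)K^\dagger$ is completely positive for large $\lambda$. One value of $\lambda$ serves for the finitely many operators used below. When all entries of $\mathbf K$ lie in $\mathcal K_n$, we obtain
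$$|\psi(\mathbf K)\rangle\langle\psi(\mathbf K)|\le\lambda^u\rho_n. \tag{S3}$$

Suppose that $\mathcal K_G$ is faithful. Choose $K_1,\dots,K_t\in\mathcal K_G$ with $\sum_iK_i^\dagger K_i\ge\mathbb 1$. Summing over all sequences of these operators gives
$$1\le\sum_{\mathbf K}\|\psi(\mathbf K)\|^2=\sum_{\mathbf K,n}\langle\psi(\mathbf K)|\Pi_n|\psi(\mathbf K)\rangle\le|G|(t\lambda)^uX.$$

Suppose instead that $\mathbb 1=\sum_{i=1}^tK_i^\dagger L_i$ with $K_i\in\mathcal K_S$ and $L_i\in\mathcal K_{G\setminus S}$. Summing backwards from the last round gives
$$\sum_{\mathbf i}\langle\psi(\mathbf K_{\mathbf i})|\psi(\mathbf L_{\mathbf i})\rangle=1.$$
Each $n$ lies in $S$ or in $G\setminus S$. So Eq. (S3) and the Cauchy–Schwarz inequality give $|\langle\psi(\mathbf K_{\mathbf i})|\Pi_n|\psi(\mathbf L_{\mathbf i})\rangle|\le\lambda^u\sqrt X$. Thus $1\le|G|(t\lambda)^u\sqrt X$, which proves part 1.

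Finally, suppose that for every input the output supports share a nonzero vector. By induction on the rounds, some $\psi\ne0$ lies in the support of every $\rho_n$. Zero error would force $\Pi_n\psi=0$ for all $n$, which is impossible. With part 1, this proves necessity in part 3.

### B. Protocols

Sufficiency in part 3 follows from Lemma 1 by using the given input $N$ times.

For part 2, choose an input basis in which $\mathcal K_G$ annihilates $|0\rangle$. If $d=1$, then $\mathcal K_G=0$ and part 3 applies. Otherwise fix $0<\varepsilon<1$ and use the probe
$$|\varphi\rangle=\sqrt{1-\varepsilon}\,|0,0\rangle+\sqrt{\frac{\varepsilon}{d-1}}\sum_{i\ge1}|i,i\rangle. \tag{S4}$$
The output under $n$ has support $O_n=\{(K\otimes\mathbb 1)\varphi:K\in\mathcal K_n\}$. Since $\varphi$ has full Schmidt rank,
$$O:=\bigcap_nO_n=\{(K\otimes\mathbb 1)\varphi:K\in\mathcal K_G\}.$$
No vector of $O$ has a component with the idler in $|0\rangle$. Hence the projector onto $O$ has probability at most $\varepsilon$ under every hypothesis.

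Measure this projector, and call the complementary outcome a *success*. A success leaves a register supported in $U_n:=O_n\cap O^\perp$, and $\bigcap_nU_n=0$. Take $N=N(\varepsilon)$ from Lemma 1 and spend $u-N$ rounds collecting registers. An error requires fewer than $N$ successes, so
$$X_u(G)\le u^N\varepsilon^{\,u-2N}\qquad(u\ge2N).$$
The exponent is at least $\ln(1/\varepsilon)$ for every $\varepsilon$. ∎

## III. Proof of Corollary 1 of the main paper, and examples

A protocol for the whole ensemble also serves any subset, so $\xi\le\xi_G$.

Conversely, fix $0<\delta<1$. While the list of candidates has at least two members and is not locked, remove one by an exclusion protocol of $\lfloor\delta u/m\rfloor$ rounds. By Theorem 1, the true label is lost with superexponentially small probability. If a locked set remains, discriminate it optimally in the remaining rounds. This achieves $(1-\delta)\min_{G\text{ locked}}\xi_G$, and we let $\delta\to0$.

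An exclusion protocol for a triple also works for every set containing it. So, by Theorem 1, if no triple is locked, no larger set is locked. Pairs that are not locked have infinite exponent, and Eq. (3) follows.

If $\mathcal K_a\cap\mathcal K_b$ annihilates $v\ne0$, so does $\mathcal K_{\{a,b,c\}}$. Also $\langle v|K^\dagger L|v\rangle=0$ whenever $K$ or $L$ lies in $\mathcal K_a\cap\mathcal K_b$. This rules out Eq. (2) for the split into $\{a,b\}$ and $\{c\}$. Applying this to all pairs proves the last statement. ∎

*Generic ensembles.* Draw two channels independently from Haar-random isometries, each with at most $d^2/2$ Kraus operators. The Gram determinant of all these operators is real-analytic on a connected manifold. It is nonzero for Pauli channels with disjoint supports, and hence almost everywhere. So the two spans almost surely intersect trivially.

*The search problem.* Here $\mathcal K_a\cap\mathcal K_b$ annihilates $|a\rangle$. Querying address $a$ in every round gives the pair exponent $L$, with or without dephasing.

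For the upper bounds, reveal the measured addresses to the receiver. In a non-adaptive protocol, some two addresses receive at most $2u/m$ queries in total. The corresponding pure outputs have squared overlap at least $(1-p)^{2u/m}$, so the exponent is at most $2L/m$.

In the dephased problem, consider the transcripts in which every answer is $0$. Under hypothesis $n$, such a transcript has probability $\sigma(\mathbf x)(1-p)^{u_n}$. Here $u_n$ counts the queries to $n$, and $\sigma$ is the distribution of the address string when all answers are $0$. Given the transcript, the receiver's state is independent of $n$. The second smallest $u_n$ is at most $u/(m-1)$, so $\xi\le L/(m-1)$.

## IV. Proof of Theorem 2 of the main paper

Reveal the unordered pair formed by the target and a uniformly random other cell. The remaining cells are then known and can be simulated. Thus $P_u^{(m)}\ge P_u^{(2)}$, and the same inequality holds for non-adaptive protocols.

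### A. Arbitrary channels

We use a tournament, analysed with weights in the style of searching with lies [13]. A match applies the optimal $\ell$-round two-cell protocol to two cells, and the cell that is not selected records a loss. Given the past, the target loses a match with probability at most $2P_\ell^{(2)}$.

In each of $N=\lfloor u/\ell\rfloor$ stages, sort the cells by their losses, $l_1\le l_2\le\dots\le l_m$. Match the first with the second, the third with the fourth, and so on, all in parallel. At the end, select a cell with the fewest losses.

Fix $0<z<1$ and put
$$\Psi:=z^{l_1/2}\sum_{i\ge2}z^{l_i}.$$
None of the sorted counts ever decreases. If $l_1$ increases in a stage, $\Psi$ is multiplied by at most $\sqrt z\le(1+z)/2$. If $l_1$ is unchanged, the sum in $\Psi$ falls by the same amount as $\sum_{i\ge1}z^{l_i}$. That amount is at least
$$(1-z)\sum_{i\text{ even}}z^{l_i}\ge\frac{1-z}2\sum_{i\ge2}z^{l_i}.$$
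Whatever the results of the matches, we end with
$$z^{3l_2/2}\le\Psi\le m\Big(\frac{1+z}2\Big)^N.$$
Hence $l_2\ge\beta N-O(\ln m)$, where
$$\beta=\frac{2\ln[2/(1+z)]}{3\ln(1/z)}\to\frac13\qquad(z\to1).$$

A wrong decision requires the target to have at least $l_2$ losses. For fixed $\ell$ and $z$, this has probability at most $2^N(2P_\ell^{(2)})^{\beta N-o(N)}$. Letting $u\to\infty$, then $\ell\to\infty$, and then $z\to1$ proves Eq. (4).

### B. Non-faithful common part

Probe each cell with the state (S4), where $\mathcal C$ annihilates $|0\rangle$, and measure it as in Sec. II B. (For $d=1$ every round is a success.) A success leaves a register in $U_T$ or $U_B$. The product of their projectors has norm $\gamma<1$.

Choose $k=O(\ln m)$ with $\gamma^{2k}\le1/m$. In $t=\lfloor\delta u\rfloor$ rounds, every cell collects $k$ successes, except with probability at most $m2^t\varepsilon^{t-k}$. Keep $k$ registers per cell. Their joint support under hypothesis $n$ lies in a subspace $V_n$, and the projectors $Q_n$ onto these subspaces obey $\|Q_aQ_b\|\le1/m$ for $a\ne b$.

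We now select two cells without error, extending to subspaces a known fact about pure states [14]. Let $A$ map $\bigoplus_nV_n$ into the register space by adding the components. Then $A^\dagger A$ is invertible and
$$A^\dagger A=\sum_{a<b}\Gamma_{ab},\qquad
\Gamma_{ab}:=\begin{pmatrix}Q_a/(m-1)&Q_aQ_b\\ Q_bQ_a&Q_b/(m-1)\end{pmatrix}\ge0,$$
where $\Gamma_{ab}$ acts on $V_a\oplus V_b$. With $A^+$ the pseudoinverse, the operators $(A^+)^\dagger\Gamma_{ab}A^+$ form a measurement on the range of $A$. Outcome $\{a,b\}$ cannot occur under any other hypothesis.

Run the optimal two-cell protocol on the selected cells in the remaining rounds. Then
$$P_u^{(m)}\le m2^t\varepsilon^{t-k}+2P^{(2)}_{u-t}.$$
So $\xi^{(m)}\ge\min\{\delta\ln\frac1{2\varepsilon},\,(1-\delta)\xi^{(2)}\}$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

## V. Proof of Theorem 3 of the main paper

### A. Preliminary definitions

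By Sec. IV, it suffices to treat two cells. Let their damping probabilities be $(q_-,q_+)$ under hypothesis $0$ and $(q_+,q_-)$ under hypothesis $1$. For $\mathbf r\in[0,1]^2$, put $|\mathbf r|=r_1+r_2$ and
$$I_0(\mathbf r)=h_-(r_1)+h_+(r_2),\qquad I_1(\mathbf r)=h_+(r_1)+h_-(r_2).$$
We first check that
$$\xi_{\rm AD}=\max\big\{2|\mathbf r|\ln\kappa-I_0(\mathbf r):\ I_0(\mathbf r)+I_1(\mathbf r)\le2|\mathbf r|\ln\kappa\big\}. \tag{S5}$$
The function $2r\ln\kappa-h_-(r)$ has maximum $\xi_0$, attained at $r_*=w^2/[w^2+q_+(1-q_-)]$. Since $q_-<w<q_+$, we have $w(1-w)<q_+(1-q_-)$. Hence $r_*<w$ and $h_+(r_*)=0$. The choice $r_1=r_*$ therefore maximizes both the objective and the slack in Eq. (S5), which gives Eq. (5).

The Kraus operators of the two QADCs satisfy
$$K_0^{-\dagger}K_0^+=\operatorname{diag}(1,1-w),\qquad \kappa\,K_1^{-\dagger}K_1^+=\operatorname{diag}(0,w). \tag{S6}$$
These two matrices sum to the identity.

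### B. Adaptive converse

Purify the protocol as in Sec. II A. Let $\psi_y^a$ be the final vector under hypothesis $a$ for the Kraus history $y\in\{0,1\}^{2u}$, and let $|y|$ count its losses. By Eq. (S6),
$$\sum_y\kappa^{|y|}\langle\psi_y^0|\psi_y^1\rangle=1. \tag{S7}$$

For a set $\mathcal Y$ of histories, put $c=\sum_{y\in\mathcal Y}|\langle\psi^0_y|\psi^1_y\rangle|$ and $p_a=\sum_{y\in\mathcal Y}\|\psi_y^a\|^2$. Let $e_0,e_1$ be the conditional error probabilities and $P$ their mean. Insert the final measurement into each overlap. The Cauchy–Schwarz inequality gives
$$c\le\sqrt{p_0e_1}+\sqrt{p_1e_0}\le2\sqrt{P\max_ap_a},\qquad c^2\le p_0p_1. \tag{S8}$$

Now let $\mathcal Y$ consist of the histories with exactly $r_iu$ losses in cell $i$. For $s\ge1$ we have $K_0^\dagger K_0+sK_1^\dagger K_1\le(1-q+sq)\mathbb 1$. The exponential Markov inequality, with one value of $s$ for each cell, gives
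$$p_a\le e^{-uI_a(\mathbf r)}. \tag{S9}$$
There are $(u+1)^2$ such sets. By Eq. (S7), one of them has $c\ge\kappa^{-u|\mathbf r|}/(u+1)^2$. For this set, Eqs. (S8) and (S9) yield
$$-u^{-1}\ln P\le2|\mathbf r|\ln\kappa-\min_aI_a(\mathbf r)+o(1),$$
$$I_0(\mathbf r)+I_1(\mathbf r)\le2|\mathbf r|\ln\kappa+o(1).$$
By compactness and the symmetry $r_1\leftrightarrow r_2$, the upper limit of $-u^{-1}\ln P_u^{(2)}$ is at most $\xi_{\rm AD}$.

### C. Details of the optimal protocol

We specify the protocol through Gram matrices, as is done for quantum query algorithms [15]. Suppose that, after a recorded loss history $y$, the two hypotheses give vectors with squared norms $p_a(y)$ and overlap $c(y)\ge0$.

*One round.* Fix product distributions $\pi_0,\pi_1$ of full support on the inputs $x\in\{0,1\}^2$. Let $g_x$ be real numbers satisfying
$$\sum_xg_x=c(y),\qquad g_x^2\le\pi_0(x)\pi_1(x)\,p_0(y)p_1(y). \tag{S10}$$
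Then there are vectors $\phi_x^a$ with $\|\phi_x^a\|^2=\pi_a(x)p_a(y)$ and $\langle\phi_x^0|\phi_x^1\rangle=g_x$. The pair $\sum_x|x\rangle|x\rangle|\phi^a_x\rangle$ has the same Gram matrix as the current pair, so an isometry prepares it.

Send the first register through the cells and measure its bitwise difference from the second. This reveals the new loss pattern $v\in\{0,1\}^2$. If $W_a(v|x)$ is the probability of that pattern on input $x$, the new vectors have
$$p_a(yv)=p_a(y)P_a(v),\qquad P_a(v):=\sum_x\pi_a(x)W_a(v|x),$$
$$c(yv)=\sum_xg_x\sqrt{W_0(v|x)W_1(v|x)}. \tag{S11}$$

The linear system (S11) is triangular with nonzero diagonal. For any probability distribution $\nu(\cdot|y)$, we can therefore choose the $g_x$ so that
$$c(yv)=c(y)\,\kappa^{-|v|}\nu(v|y), \tag{S12}$$
with $|g_x|\le Cc(y)$ for a constant $C$ depending only on $q_\pm$. By Eq. (S6), $\sum_v\kappa^{|v|}\sqrt{W_0(v|x)W_1(v|x)}=1$, so the first condition in Eq. (S10) holds automatically. The second holds whenever
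$$\frac{c(y)}{\sqrt{p_0(y)p_1(y)}}\le\theta:=\frac1C\min_x\sqrt{\pi_0(x)\pi_1(x)}. \tag{S13}$$

*Blocks.* The problem (S5) is convex, and $(q_-,q_-)$ is strictly feasible. So we can choose a strictly feasible rational $\mathbf r\in(0,1)^2$ whose value is arbitrarily close to $\xi_{\rm AD}$. Choose $\pi_a$ so that cell $i$ has loss probability close to $\min\{r_i,q\}$, where $q$ is its damping under hypothesis $a$.

For $\ell$ with $r_i\ell$ integers, let $\mathcal Y$ be the set of $\ell$-round histories with exactly $r_i\ell$ losses in cell $i$. Write $P_a(\mathcal Y)$ for its probability under $P_a^{\otimes\ell}$. By Stirling's formula, these choices and a large $\ell$ make $-\ell^{-1}\ln P_a(\mathcal Y)$ arbitrarily close to $I_a(\mathbf r)$. Strict feasibility then ensures that
$$\kappa^{-2\ell|\mathbf r|}\le P_0(\mathcal Y)P_1(\mathcal Y). \tag{S14}$$

Within each block of $\ell$ rounds, take $\nu(v|y)$ to be the conditional probabilities of the uniform distribution on $\mathcal Y$. Once $c(y)=0$, use $g_x=0$. Both $P_a^{\otimes\ell}$ are constant on $\mathcal Y$. Hence, by Eqs. (S12) and (S14), the ratio in Eq. (S13) does not increase over a complete block. Inside a block it grows by a factor of at most $[\min_{a,v}P_a(v)]^{-\ell}$. Every round can thus be carried out if we start from unit vectors whose overlap is below a constant independent of $u$.

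After $N$ blocks, project onto the vector of hypothesis $0$, and decide $0$ exactly when the projection succeeds. There is no error under hypothesis $0$. Under hypothesis $1$, the error is
$$\sum_y\frac{c(y)^2}{p_0(y)}\le\left[\frac{\kappa^{-2\ell|\mathbf r|}}{P_0(\mathcal Y)}\right]^N.$$
Its exponent per round is arbitrarily close to $\xi_{\rm AD}$.

*Initialization.* Use the probe (S4) on the first cell for $\lfloor\delta u\rfloor$ rounds. Each success leaves a pure state proportional to $\sqrt{1-\varepsilon}\,|00\rangle+\sqrt{\varepsilon(1-q_\pm)}\,|11\rangle$. A fixed number of successes makes the overlap small enough. Failure to obtain them has exponent at least $\delta\ln(1/\varepsilon)$. Letting $\varepsilon\to0$ and then $\delta\to0$ shows that $\xi_{\rm AD}$ is achievable.

### D. Non-adaptive protocols

For a non-adaptive protocol, Eq. (S6) shows that the terms of Eq. (S7) form a probability distribution. It is obtained by measuring the input in the computational basis and marking each excitation as lost independently with probability $w$.

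Given the input string, the two loss counts are independent and have means at most $wu$. By Markov's inequality, each is at most $wu+1$ with probability at least $1/(u+1)$. Hence one of the sets in Sec. V B has
$$r_1,r_2\le w+1/u,\qquad c\ge\kappa^{-u|\mathbf r|}/(u+1)^4.$$
Equations (S8) and (S9), together with $2r\ln\kappa-h_-(r)\le\xi_0$, bound the exponent by $\xi_0+2w\ln\kappa$.

Equation (S6) also gives $\sum_y\langle\psi_y^0|\psi_y^1\rangle\ge\mu^{2u}$. Applying Eq. (S8) to the set of all histories yields $P\ge\mu^{4u}/4$, which is the other bound in Eq. (6).

To see that the gap is strict, note that
$$D(w\|q_-)+D(w\|q_+)=2w\ln\kappa.$$
Since $\xi_0>0$, the point $r=w$ is strictly feasible in Eq. (5). The function $h_+$ vanishes near $w$, so a slightly larger $r$ gives $\xi_{\rm AD}>\xi_0+2w\ln\kappa$. Finally, as $q_-\to0$ with $q_+$ fixed, $2w\ln\kappa$ diverges while $-4\ln\mu$ stays bounded. ∎
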